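# Speaking Volumes: The Bandwidth Cost of the Dynamic Capacity Region in Multiplayer Bandits with Local Interactions

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider $N$ cooperative agents on a graph of bounded degree. Each agent receives a noisy reward whose unknown mean depends on its own action and those of its neighbors. Each agent also has a private quality of service (QoS) demand, and some time-sharing schedule meets all the demands. A link carries $B$ bits per turn. We determine, up to subpolynomial factors, how the largest expected QoS regret of an agent depends on $B$. Over networks that fit in $D$ dimensions with bounded density and range, the minimax QoS regret after $T$ turns is
$$\sqrt T+\frac{\min\{N,BT\}^{1-1/D}}{B},$$
where $D=\infty$ stands for all bounded-degree networks. Thus one bit per turn gives the centralized rate in the plane, but only $T^{2/3}$ on the worst large networks in three dimensions. The upper bound is attained by one algorithm that does not know the network, although its local computation is exponential. The lower bound is unconditional, and its second term already arises for a single noiseless collision channel with a known interference graph. We then let the demands vary arbitrarily over time while staying a margin $\delta$ inside the capacity region. For finite $D\ge2$, the minimax backlog is $1/\delta+\min\{N,\delta^{-D}\}/B$, again up to subpolynomial factors.

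## 1 Introduction

Agents that share a resource can often meet their demands only by taking turns. Two interfering transmitters cannot succeed together, but each can succeed half of the time. The demand vectors that can be met in this way form the dynamic capacity region of the game. Bistritz and Bambos [1] showed that agents who talk to their neighbors can achieve any interior point of this region, without knowing their reward functions. They measured performance by the QoS regret, which is the amount by which an agent's total reward lags behind its demand.

Two costs stand between this result and a large network. The first is delay. The guarantee in [1] depends on the inverse fraction of nearly optimal action profiles, which can be exponential in $N$. The second is overhead, since the message length grows with the diameter of the graph. In applications, however, an agent usually interacts with only a few neighbors. One may then hope that a few bits per turn, such as a queue length or a price, lead to a good schedule quickly.

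We determine when this hope is justified, for games with local interactions on bounded-degree graphs. To bring every agent within $\varepsilon$ of its demand, it suffices to coordinate over a distance of about $1/\varepsilon$. In $D$ dimensions, such a region holds about $\varepsilon^{-D}$ agents. We show that on the worst networks, nearly one bit *for each agent in the region* must cross a bottleneck of very few links. No short summary of the region can replace these bits, even though every agent is allowed to fail a fraction $\varepsilon$ of the time.

Our results concern the expected performance of the worst-off agent, and they place no limit on local computation.

- **An algorithm for every bounded-degree network (Theorem 1).** Up to logarithmic factors, an agent's QoS regret is $\sqrt T$ plus a term determined by $B$ and the volume growth around that agent. On two-dimensional networks, one bit per turn gives $\sqrt T\,\mathrm{polylog}(NT)$ on the entire capacity region, including its boundary.
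- **A matching worst-case lower bound (Theorem 2).** For every $D\geq2$, including $D=\infty$, the exponents of Theorem 1 are optimal. The hard game is the standard single-channel model of wireless scheduling. The only unknown is which agents have traffic.
- **A tradeoff between load, backlog and overhead (Theorem 3).** Suppose that demands vary arbitrarily at margin $\delta$, and that $2\le D<\infty$. On the worst large networks, a constant bandwidth gives a backlog of about $\delta^{-D}$. The best possible order, $1/\delta$, requires about $\delta^{1-D}$ bits per turn.

### 1.1 Previous Work

The algorithm of [1] applies to arbitrary games and builds on max-weight scheduling [2]. Chandak, Bistritz and Bambos [3] need very little communication, but they study a class of monotone games and demands that a single action profile can meet. Bandits on coordination graphs [4] exploit local interactions to maximize a sum of rewards, with no guarantee for individual agents.

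In wireless scheduling, adaptive CSMA is throughput optimal without control messages [5], although it can converge slowly. Tradeoffs among throughput, delay and overhead were obtained for particular families of algorithms in [6, 7]. Jung and Shah [8] used graph partitions to obtain low delay under polynomial growth. Shah, Tse and Tsitsiklis [9] ruled out low delay for efficient schedulers on general networks, under complexity assumptions. Our lower bound needs no such assumption and applies to computationally unbounded agents.

With messages of unlimited size, random clustering [10, 11] reduces many approximation problems to local ones [12]. We use the clustering of [11]. Hutchcroft, Rospuskova and Tamuz [13] characterize the graphs on which coordination with a bounded communication *radius* is nearly efficient. Their messages are also unlimited.

With short messages, set disjointness yields strong lower bounds for exact coloring and exact optimization [14], including near-linear bounds for exact optimization on bounded-degree graphs [15]. Balliu et al. [16] separate short from unlimited messages for a locally checkable problem. These are the results closest to Theorem 2, and we follow their two-party simulation argument. They concern exact solutions, whereas a QoS schedule may violate different constraints in every turn. To tolerate such violations, we build the variable-by-variable protocol of Lund, Fortnow, Karloff and Nisan [17] into the interference graph. We arrange it recursively in space, as in VLSI tree layouts [18].

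Our algorithm also uses optimistic feasibility programs [19], the additive cost of delayed feedback [20], and a work-conservation property of tree networks [21]. Its new ingredient is a rule for moving between scales when the control traffic is congested.

## 2 Problem Formulation

At most $N$ agents, with distinct indices in $\{1,\dots,N\}$, are the vertices of a graph $G$ of maximal degree at most $d$. Let $\mathcal N_n$ consist of agent $n$ and its neighbors. Let $V_n(\rho)$ be the number of agents within graph distance $\rho$ of $n$.

In turn $t$, agent $n$ plays $a_n(t)\in\{0,\dots,K-1\}$, receives a reward $r_n(t)\in[0,1]$, and sends a string of $B\ge1$ bits to each neighbor. The reward vector is drawn afresh from a distribution that depends on the action profile $\boldsymbol a(t)$. We assume that the game $\mathcal G$ is *local*: the mean reward $\mu_n(\boldsymbol a)$ depends only on the local profile $(a_m)_{m\in\mathcal N_n}$.

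An agent knows its index, its own demand $\lambda_n$, and the parameters $N,K,d,B,T$. It observes only its own rewards and incoming messages. We take $N,T\ge2$.

**Definition 1.** The dynamic capacity region $C(\mathcal G)$ is the set of $\boldsymbol\lambda\in[0,1]^N$ for which some distribution $p$ over action profiles satisfies $\sum_{\boldsymbol a}p(\boldsymbol a)\mu_n(\boldsymbol a)\ge\lambda_n$ for all $n$.

**Definition 2.** The QoS regret of agent $n$ is $R_n(T)=\big(\lambda_nT-\sum_{t=1}^Tr_n(t)\big)^+$.

**Definition 3.** A network is $D$-dimensional with density $\kappa$ if its agents can be placed on $\mathbb Z^D$, at most $\kappa$ per site, so that neighbors are at $\ell_\infty$ distance at most one. Every network is $\infty$-dimensional, and $1/\infty=0$.

After rescaling, this covers every network in $\mathbb R^D$ with bounded density and interaction range. Nearby agents are not required to be neighbors.

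**Definition 4.** In the collision game on $G$, each agent either transmits or stays silent. Its reward is one if it transmits and none of its neighbors does, and zero otherwise.

Constants may depend on $K,d,D,\kappa$. We write $\psi(s)$ for a function of the form
$$\exp\big(c\sqrt{\log s\,\log\log s}\big)=s^{o(1)},$$
where $c$ depends only on $D$ and may differ between statements. For $s<3$ we set $\psi(s)=1$.

## 3 Layered QoS Learning

Agents form clusters, and each cluster plans a schedule for its members. Large clusters leave few agents on a boundary, but they are slow to share what they learn. We therefore run clusters of all sizes in parallel. Each agent follows the largest scale whose control traffic is currently clear.

Let $M=K^{d+1}$, $L=\log(2NMT)$ and $J=\lceil\log_2\sqrt T\rceil$. Turns are grouped into *slots* of $\ell$ turns, during which each agent repeats one action.

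**Clusters.** A clustering with parameter $\varepsilon\in(0,1)$ has radius $\rho=\lceil L/\varepsilon\rceil$. Each agent $v$ draws an independent integer $\sigma_v\ge0$ with $\mathbb P(\sigma_v\ge i)=(1-\varepsilon)^i$, and truncates it at $\rho$. Agent $n$ joins the *leader* $v$ that maximizes $\sigma_v-\mathrm{dist}(v,n)$, with ties broken by index. Level $j\in\{1,\dots,J\}$ uses $\varepsilon=2^{-j}$, and we denote its radius by $\rho_j$.

**Tables.** Neighbors tell each other their actions in every slot. Agent $n$ keeps a table $U_n(\boldsymbol b)$ over its at most $M$ local profiles, initially equal to one. When the number of slots with local profile $\boldsymbol b$ reaches $2^i$, the agent takes its average reward over these slots and adds $\sqrt{L/2^i}$. It rounds the result up to a multiple of $1/T$, caps it at one, and stores it in $U_n(\boldsymbol b)$.

**Reports.** A *report* of agent $n$ lists its index, its neighbors' indices, its table, and $\hat\lambda_n=\lfloor T\lambda_n\rfloor/T$. At each level, reports travel to the leader through first-in first-out queues along a tree. In each slot, every agent removes $B$ reports from its queue, or all of them if it started the slot with fewer. It passes them to its parent.

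The leader instead appends the removed reports to the cluster's *log*. It also sends them down the tree in a *bulletin*, together with a fresh uniform number $\xi\in\{1,\dots,2NT\}$. A bulletin is issued in every slot and advances one hop per slot. It is *clear* if it contains fewer than $B$ reports.

A report has $O(\log(NT))$ bits. Hence a slot of $\ell=O(\log^2(NT))$ turns accommodates the traffic of all levels.

**Plans.** Suppose that the log of a cluster $\mathcal C$ contains a report from each member. Using the latest logged tables, consider the distributions $p$ over the action profiles of $\mathcal C$ that satisfy
$$\sum_{\boldsymbol a}p(\boldsymbol a)\,U_n(\boldsymbol a_{\mathcal N_n})\ge\hat\lambda_n\qquad\text{for all }n\text{ with }\mathcal N_n\subseteq\mathcal C. \tag{1}$$
The *plan* is the lexicographically first vertex of this polytope, if it is nonempty. Its support has size at most $N+1\le2N$. The number $\xi$ selects a profile by inverse transform sampling, which changes each probability by at most $1/(2NT)$. Thus the expectation of any $[0,1]$-valued function changes by at most $1/T$.

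---

**Algorithm 1** Layered QoS Learning (agent $n$)

**Initialization:** During slots $1,\dots,\rho_J+2$, exchange indices with the neighbors and build the clusters of all levels. Then put a first report in the queue of every level.

**In each slot $k$:**

1. *Action.* If $k\ge3\rho_J+3$, find the highest level whose bulletin of slot $k-\rho_J$ is clear. Compute the plan from that cluster's log as of slot $k-\rho_J$. Play your part of the profile selected by that bulletin's $\xi$. If $k<3\rho_J+3$, or there is no such level or plan, play $0$.
2. *Communication.* Send your action to the neighbors. If $k>\rho_J+2$, forward reports and bulletins at every level.
3. *Learning.* Update the table if a visit count has reached a power of two. In that case, if $k>\rho_J+2$, put a new report in the queue of every level.

---

## 4 QoS Regret Analysis

Our upper bound adapts to the neighborhood of each agent.

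**Theorem 1.** *Let $\mathcal G$ be a local game on a graph of degree at most $d$, and let $\boldsymbol\lambda\in C(\mathcal G)$. Under Algorithm 1, every agent $n$ satisfies*
$$\mathbb E\{R_n(T)\}=O\Big(\log^5(NT)\,\big(\sqrt T+\Phi_n\big)\Big),\qquad \Phi_n\triangleq\max_{\rho\ge1}\frac{\min\{T,\,V_n(\rho)/B\}}{\rho}. \tag{2}$$

The next theorem shows that the volume in (2) cannot be replaced by a smaller power of it.

**Theorem 2.** *Let $D\in\{2,3,\dots,\infty\}$ and let $s$ be sufficiently large. There is a $D$-dimensional network with at most $s$ agents, degree at most $8$, and density $81D^2$ if $D$ is finite, with the following property. For every $B\le s/\psi(s)$, every $T\ge s/B$ and every algorithm for the collision game, some $\boldsymbol\lambda\in C(\mathcal G)$ with entries in $\{0,\frac13\}$ gives*
$$\max_n\mathbb E\{R_n(T)\}\ge\frac{s^{1-1/D}}{B\,\psi(s)}. \tag{3}$$
*This holds even if the agents know the network and the reward functions, observe their neighbors' actions, and share random bits.*

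Together, these theorems give the minimax rate.

**Corollary 1.** *Fix $K\ge2$, $d\ge8$ and $D\in\{1,2,\dots,\infty\}$, with $\kappa\ge81D^2$ if $D$ is finite. Let $\mathcal R^*$ be the minimax value of $\max_n\mathbb E\{R_n(T)\}$ over local games on such networks with at most $N$ agents and $\boldsymbol\lambda\in C(\mathcal G)$. With $s=\min\{N,BT\}$,*
$$\Omega\left(\sqrt T+\frac{s^{1-1/D}}{B\,\psi(s)}\right)\le\mathcal R^*\le O\left(\log^5(NT)\left(\sqrt T+\frac{s^{1-1/D}}{B}\right)\right). \tag{4}$$

The table lists some consequences, ignoring factors that are subpolynomial in $NT$. The rows with finite $D$ assume $N\ge\max\{T,T^{D/2}\}$.

| Networks | QoS regret with $B=1$ | Least $B$ that gives $\sqrt T$ |
|---|---|---|
| $D\le2$ | $\sqrt T$ | $1$ |
| $D=3$ | $T^{2/3}$ | $\sqrt T$ |
| $3\le D<\infty$ | $T^{1-1/D}$ | $T^{D/2-1}$ |
| All bounded-degree | $\sqrt T+\min\{N,T\}$ | $1+N/\sqrt T$ |

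Theorem 1 rests on three lemmas. The first is the clustering guarantee of [11], in the form that we need.

**Lemma 1.** *A clustering with parameter $\varepsilon$ and radius $\rho$ can be built in $\rho+2$ slots, with a spanning tree of depth at most $\rho$ in each cluster. For every $n$, the probability that $\mathcal N_n$ is split between clusters is at most $2\varepsilon+Ne^{-L}$.*

The second says that a clear bulletin certifies an up-to-date log. Its bounds hold on every sample path, so it does not matter that learning and congestion affect each other.

**Lemma 2.** *Consider a cluster $\mathcal C$ whose tree has depth at most $\rho$. If the bulletin of slot $k$ is clear, then the log contains every report written in $\mathcal C$ by the end of slot $k-\rho-1$. If each agent writes at most $\nu$ reports, then at most $\nu|\mathcal C|/B$ bulletins are not clear.*

The third bounds the cost of planning with old tables. Let $\boldsymbol b_k$ be the local profile of agent $n$ in slot $k$.

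**Lemma 3.** *Consider a run of $T'\le T$ slots. There is a clean event, of probability at least $1-1/T$, on which the following holds for all $n$. Every table of agent $n$ is entrywise at least $\mu_n$. Furthermore, let $\Lambda\ge1$ be an integer and let $\mathcal K$ be a set of slots. For each $k\in\mathcal K$, let $U_n^k$ be the table at the end of some slot $k'\ge k-\Lambda$. Then*
$$\sum_{k\in\mathcal K}\big(U_n^k(\boldsymbol b_k)-\mu_n(\boldsymbol b_k)\big)\le M\Lambda+4\sqrt{2LMT'}+1. \tag{5}$$

Theorem 2 follows from the next lemma, which is the main construction of the paper. A *triangle* is a set of three mutually adjacent agents. It is *idle* in a turn if none of them receives a reward. We allow an initial period with other demands, for use in Section 12.

**Lemma 4.** *Let $D\in\{2,3,\dots,\infty\}$ and let $s$ be sufficiently large. There are a network with the size, degree and density stated in Theorem 2, positive integers $P\le s^{1/D}\psi(s)$ and $g\le\psi(s)$, and a number $I\in[s/\psi(s),s]$, with the following structure.*

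*The agents are partitioned into triangles $v$ with weights $w_v\ge0$ that sum to at most $P$. Some triangles, of total weight at most $2g$, are called switches. There is a family $\mathcal S$ of sets of triangles, each containing all the non-switches, such that in the collision game:*

1. *For each $A\in\mathcal S$, the demand vector that equals $\frac13$ on the agents of $A$ and zero elsewhere is in $C(\mathcal G)$.*
2. *Fix an algorithm as in Theorem 2, a number $\gamma\in(0,\frac13]$, the demands of the first $t_0\ge0$ turns, and an integer $1\le\tau\le I/B$. There is an $A\in\mathcal S$ such that, if the demands in the next $\tau$ turns are $\gamma$ on $A$ and zero elsewhere, then*
$$\sum_{v\in A}w_v\,\mathbb E\{\text{number of these turns in which }v\text{ is idle}\}\ge\frac\tau5. \tag{6}$$

## 5 Conclusions

For local games on bounded-degree graphs, we found the worst-case bandwidth cost of the dynamic capacity region up to subpolynomial factors. It is governed by the volume of the region over which agents have to coordinate. With fixed demands, reward noise hides this cost in one and two dimensions. From three dimensions on, it dominates when messages are short. With varying demands, it already dominates in the plane.

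Several questions remain open. Our algorithms solve linear programs whose size is exponential in the cluster size. Our hard networks are specially designed, so regular lattices and random deployments may be easier. The lower bounds concern the worst-off agent, and the average agent may do better. Finally, on general bounded-degree graphs our backlog lower bound needs a margin of $N^{-o(1)}$, and it does not cover a constant margin.

## 6 Proof of Lemma 1

Agent $v$ starts a wave carrying its index in slot $\rho-\sigma_v+1$. Each agent adopts and forwards only the first wave available to it, possibly its own, with ties broken by index. If $v$ is the maximizer for $n$, then it is also the maximizer for every agent on a shortest path from $v$ to $n$. Hence the waves produce the required clusters and trees. The depth is at most $\rho$, since the leader $v$ of $n$ satisfies $\sigma_v-\mathrm{dist}(v,n)\ge\sigma_n\ge0$. One further slot lets agents notify their parents.

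Truncation changes some shift with probability at most $N(1-\varepsilon)^\rho\le Ne^{-L}$, so consider the untruncated shifts. Fix $v$ and condition on all the other shifts. If $v$ can lead $n$ at all, it does so exactly when $\sigma_v\ge i$, for some integer $i\ge0$. Moving from $n$ to a neighbor changes every distance by at most one. Therefore $v$ leads all of $\mathcal N_n$ whenever $\sigma_v\ge i+2$, and
$$\mathbb P(v\text{ leads all of }\mathcal N_n)\ge(1-\varepsilon)^2\,\mathbb P(v\text{ leads }n).$$
Summing over $v$ proves the lemma. ∎

## 7 Proof of Lemma 2

We prove the following claim by induction on $i$. Suppose that agent $v$ removes fewer than $B$ reports in slot $k$. Then by slot $k$ it has removed every report written, by the end of slot $k-i-1$, by a descendant $i$ hops below it.

Agent $v$ empties its queue in slot $k$, which proves the case $i=0$. For $i\ge1$, let $v'$ be the child of $v$ on the path to the descendant. Then $v'$ removed fewer than $B$ reports in slot $k-1$, since otherwise $v$ would have started slot $k$ with at least $B$. By induction, $v'$ passed the report to $v$ by slot $k-1$. Hence $v$ has removed it by slot $k$.

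Applying the claim to the leader proves the first statement. For the second, each bulletin that is not clear contains $B$ reports, and each report appears in at most one bulletin of the cluster. ∎

## 8 Proof of Lemma 3

Define the clean event as follows. For all $n$, $\boldsymbol b$ and $i$, if $\boldsymbol b$ is visited in at least $2^i$ slots, then the average reward over the first $2^i$ of them is within $\sqrt{L/2^i}$ of $\mu_n(\boldsymbol b)$. The noise terms at successive visits are martingale differences, each lying in an interval of length one. By the Azuma–Hoeffding inequality and a union bound, the clean event fails with probability at most $2NM(1+\log_2T)e^{-2L}\le1/T$.

On the clean event, an entry based on $2^i$ visits exceeds the mean by an amount in $[0,\,2\sqrt{L/2^i}+1/T]$. Suppose that slot $k\in\mathcal K$ is the $j$-th visit to $\boldsymbol b$, where $j>\Lambda$. At least $j-\Lambda$ visits occurred by the end of slot $k-\Lambda$, so $U_n^k(\boldsymbol b)$ is based on at least $(j-\Lambda)/2$ visits. Let $T_{\boldsymbol b}$ be the total number of visits to $\boldsymbol b$. The left side of (5) is at most
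$$1+\sum_{\boldsymbol b}\Big(\Lambda+\sum_{j=1}^{T_{\boldsymbol b}}2\sqrt{2L/j}\Big)\le1+M\Lambda+4\sqrt{2L}\sum_{\boldsymbol b}\sqrt{T_{\boldsymbol b}}.$$
The Cauchy–Schwarz inequality completes the proof. ∎

## 9 Proof of Theorem 1

Fix an agent $n$. Call a slot *good* if all the agents of $\mathcal N_n$ follow the plan of one and the same cluster in it. Let $Z$ be the number of other slots.

By Lemma 2, a log used in slot $k\ge3\rho_J+3$ contains all reports written by the end of slot $k-\Lambda$, where $\Lambda=2\rho_J+1$. In particular, it contains the first report of every member. On the clean event, (1) is feasible: take a distribution that witnesses $\boldsymbol\lambda\in C(\mathcal G)$ and use its marginal on the cluster.

### 9.1 The number of slots that are not good

Let $j^*$ be the highest level at which $\mathcal N_n$ is split, with $j^*=0$ if there is none. Since $Ne^{-L}\le2^{-J}$, Lemma 1 gives $\mathbb P(j^*=j)\le3\cdot2^{-j}$ for $0\le j\le J$.

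Suppose that $j^*<J$ and that the clean event holds. At every level above $j^*$, the agents of $\mathcal N_n$ share a cluster and read the same bulletins. If the bulletin at level $j^*+1$ is clear, they therefore all choose the same level, and the slot is good.

The cluster of $n$ at level $j^*+1$ has at most $V_n(2\rho_{j^*+1})$ members. Each of them writes at most $\nu=1+M(1+\log_2T)$ reports. Hence
$$\begin{aligned}\mathbb E\{Z\}&\underset{(a)}{\le}3\rho_J+3+3\cdot2^{-J}T+\sum_{j=0}^{J-1}3\cdot2^{-j}\min\Big\{T,\frac{\nu V_n(2\rho_{j+1})}B\Big\}\\&\underset{(b)}{\le}3\rho_J+3+3\sqrt T+24JL\nu\,\Phi_n,\end{aligned} \tag{7}$$
where (a) counts the initial slots, the failure of the clean event, the case $j^*=J$, and the bulletins that are not clear, using Lemma 2. Inequality (b) uses $2\rho_{j+1}\le8L\cdot2^j$ and the definition of $\Phi_n$.

### 9.2 QoS regret in the good slots

Let $\mathcal F_{k-1}$ be generated by the clusters and by all actions and rewards before slot $k$. It determines whether slot $k$ is good. If so, it also determines the plan and the table $U_n^k$ that appears in (1). The numbers $\xi$ used in slot $k$ affect no earlier action or report, so they are independent of $\mathcal F_{k-1}$. In a good slot, (1) and the two rounding errors give
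$$\bar U_k\triangleq\mathbb E\{U_n^k(\boldsymbol b_k)\mid\mathcal F_{k-1}\}\ge\lambda_n-\frac2T .$$
Writing $\bar r_k$ for the average reward of agent $n$ in slot $k$, we obtain
$$\lambda_n-\bar r_k\le\frac2T+\big(\bar U_k-U_n^k(\boldsymbol b_k)\big)+\big(U_n^k(\boldsymbol b_k)-\mu_n(\boldsymbol b_k)\big)+\big(\mu_n(\boldsymbol b_k)-\bar r_k\big). \tag{8}$$

Sum (8) over the good slots. The first and third differences give martingales with increments bounded by one, so each sum has expected absolute value at most $\sqrt T$. The sum of the middle differences is bounded by (5) on the clean event, and by $T$ otherwise.

### 9.3 Concluding the proof

A slot that is not good, or an incomplete last slot, adds at most $\ell$ to the QoS regret. Therefore
$$\mathbb E\{R_n(T)\}\le\ell\Big(\mathbb E\{Z\}+2\sqrt T+M\Lambda+4\sqrt{2LMT}+5\Big).$$
Here $\rho_J=O(L\sqrt T)$ and $\ell=O(\log^2(NT))$, while $J$, $L$ and $\nu$ are all $O(\log(NT))$. Substituting (7) gives (2). ∎

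## 10 Proof of Lemma 4

### 10.1 Proof sketch

The network has two halves joined by a narrow bridge. The demands in the two halves encode two sets, and a perfect schedule displays a common element of these sets. Finding such an element requires many bits to cross the bridge.

The difficulty is that a schedule with small QoS regret may leave many triangles idle in every turn. We therefore shape each half as the game tree of an interactive proof. If the displayed element is wrong, then most root-to-leaf paths contain an idle triangle. In $D$ dimensions, a tree of volume $s$ can have paths of length about $s^{1/D}$. Until the common element is found, some triangle must then be idle for a fraction of about $s^{-1/D}$ of the turns.

### 10.2 Parameters

Let $\omega=\sqrt{\log s\log\log s}$. Let $q$ be the least power of $2^D$ that is at least $e^\omega$, using powers of two when $D=\infty$. Let $m$ be the largest integer with $q^{m+c}\le s$, where the constant $c$ is fixed in Subsection 10.5. Set $h=\lfloor q/(8m)\rfloor$.

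For large $s$ we have $1\le m\le\log s/\omega\le q$ and $(16m)^m=e^{O(\omega)}=q^{O(1)}$. Hence
$$s\ge h^m\ge\frac{q^m}{(16m)^m}\ge\frac{s}{q^{O(1)}}. \tag{9}$$
Every factor $q^{O(1)}$ is at most $\psi(s)$.

### 10.3 Two trees of claims

Fix $H\subset\mathbb F_q$ with $|H|=h$. For $X\subseteq H^m$, let $\tilde X$ be the $m$-variate polynomial over $\mathbb F_q$, of degree less than $h$ in each variable, that agrees with the indicator of $X$ on $H^m$.

Take two complete $q$-ary trees of depth $m$. In each tree, the nodes at depth $j$ are the strings $u\in\mathbb F_q^j$. A *label* of $u$ is a triple $(x^u,c_u,f_u)$, where $x^u\in H^m$, $c_u\in\mathbb F_q$, and $f_u$ is a univariate polynomial of degree less than $h$. Given $X,Y\subseteq H^m$, we impose these conditions at a node $u$ of depth $j$:

- (i) If $j<m$, then $f_u(x^u_{j+1})=c_u$.
- (ii) If $u=(u',z)$ is a child of $u'$, then $x^u=x^{u'}$ and $c_u=f_{u'}(z)$.
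- (iii) If $u$ is a root, then $c_u=1$. The second root has the same $x^u$ as the first.
- (iv) If $u$ is a leaf, then $c_u=\tilde X(u)$ in the first tree, and $c_u=\tilde Y(u)$ in the second.

*Completeness.* If $x\in X\cap Y$, all the conditions can be met. In the first tree, take
$$x^u=x,\qquad c_u=\tilde X(u,x_{j+1},\dots,x_m),\qquad f_u(z)=\tilde X(u,z,x_{j+2},\dots,x_m),$$
with $f_u=0$ at the leaves. Use $\tilde Y$ in the second tree.

*Soundness.* Fix arbitrary labels, and let $x$ be the point in the label of the first root. Choose a uniform root-to-leaf path in each tree. We claim that
$$x\notin X\cap Y\quad\Longrightarrow\quad\mathbb P(\text{all conditions hold on both paths})\le\frac{m(h-1)}q\le\frac18. \tag{10}$$

Suppose that $x\notin X$. Call a node $u$ of depth $j$ in the first tree *false* if $c_u\ne\tilde X(u,x_{j+1},\dots,x_m)$. If (iii) holds, the root is false.

Suppose that the path has reached a false node $u$ of depth $j<m$, with all conditions met so far. Then $x^u=x$. By (i), the polynomials $f_u$ and $\tilde X(u,\cdot,x_{j+2},\dots,x_m)$ differ, so they agree at no more than $h-1$ points. Except with probability $(h-1)/q$, the next node therefore violates (ii) or is false. A false leaf violates (iv), which gives (10). If $x\notin Y$, apply the same argument to the second tree, using (iii).

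### 10.4 From claims to colors

We use the standard reduction from satisfiability to 3-coloring [22]. It turns a Boolean circuit into a graph of linear size. The graph has one vertex for each input bit and three mutually adjacent *palette* vertices, named true, false and neutral. In any proper 3-coloring, each input vertex has the color of true or of false, and the circuit accepts the resulting input. Conversely, every accepted input and every coloring of the palette extend to a proper coloring.

For each node $u$, apply this reduction to a circuit of size $q^{O(1)}$ that reads a label of $u$ and a copy of its parent's label. The circuit checks that both are well formed and that (i)–(iii) hold at $u$. For this purpose, the first root is the parent of the second root, and has no parent itself.

A *wire* is a constraint that two vertices have equal colors. Use wires to join the palette of $u$ to the palette of its parent, and each copied bit to the original. The wires between the two roots form the *bridge*.

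Only condition (iv) depends on $X$ and $Y$. For each bit of $c_u$ at a leaf, add two *switch* vertices:

- The first is adjacent to the bit, to true and to neutral. It can be colored exactly when the bit is one.
- The second is adjacent to the bit, to false and to neutral. It can be colored exactly when the bit is zero.

Given $(X,Y)$, the switch that agrees with (iv) is *active* and the other is not. All other vertices, including those added below, are always active.

Call edges and wires *connections*. Replace each vertex with more than three connections by a path of copies joined by wires, so that every vertex has at most three. Switches are unaffected. Node $u$ *owns* the vertices and connections of its graph, and the wires to its parent. Let $g=q^{O(1)}$ bound the number of objects, meaning vertices and connections, that a node owns.

### 10.5 Layout in space

We give each connection a route. If $D=\infty$, every route is a single step, and we set $\beta=1$.

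If $D$ is finite, let $\beta=q^{1/D}$ and identify $\mathbb F_q$, as a set, with $\{0,\dots,\beta-1\}^D$. A node $u=(u_1,\dots,u_j)$ of the first tree has the *cell* $z(u)=\sum_{i\le j}\beta^{m-i}u_i$ and the *box* $z(u)+[0,\beta^{m-j})^D$. For the second tree, negate all cells and boxes. In each tree, boxes of equal depth are disjoint, and the box of a node contains those of its children. Both roots have the cell $\boldsymbol0$.

Give each object a *track* in $\{0,\dots,S-1\}$, where $S=2(m+1)qg$. The track encodes the tree, depth and last symbol of its owner, and the object's number among those of that owner. Expand every cell $z$ into the cube $Sz+[0,S)^D$. The *region* of an object is the expanded box of its owner's parent, or of its owner if that is a root. Distinct objects with the same track have disjoint regions.

Place a vertex with owner $u$ and track $\theta$ at $Sz(u)+\theta\boldsymbol1$. A connection with track $\theta$, whose endpoints have cells $z_1,z_2$ and tracks $\theta_1,\theta_2$, follows the route
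$$Sz_1+\theta_1\boldsymbol1\ \to\ Sz_1+\theta\boldsymbol1\ \to\ Sz_2+\theta\boldsymbol1\ \to\ Sz_2+\theta_2\boldsymbol1 .$$
Each of the three legs changes one coordinate at a time.

Since $D\ge2$, at every point of a route some coordinate is not being changed. Modulo $S$, this coordinate is the track of the connection or of an endpoint, and the point lies in the region of that object. A given site singles out at most $D$ objects in this way, one per coordinate. Each object accounts for at most three routes, and each route consists of at most $3D$ straight segments. Hence every site is visited at most $9D^2$ times.

We now turn connections into ordinary edges. A *diamond* consists of two tips and two adjacent middle vertices, with each tip adjacent to both middle vertices. A coloring of the tips extends to a proper 3-coloring exactly when their colors are equal.

Replace each connection by a chain of diamonds along its route, one per step, starting at an endpoint that is not a switch. Place the middle vertices at the site of the earlier tip. For a wire, the last tip is the other endpoint. For an edge, the last tip is a new vertex adjacent to the other endpoint. The new vertices have the same owner as the connection.

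The resulting graph $\Gamma$ does not depend on $(X,Y)$ and has degree at most six. For finite $D$, it has at most $27D^2$ vertices per site, and its edges have length at most one. A node of depth $j$ owns at most $q^{O(1)}\beta^{m-j}$ vertices. Since $q^j\beta^{m-j}\le q^m$, we get $3|\Gamma|\le q^{m+c}\le s$ for a constant $c$ that depends only on $D$. This fixes $c$.

Let $w_v=q^{-j}$ for a vertex $v$ whose owner has depth $j$. This is the probability that the owner lies on one of the two random paths. Then $\sum_vw_v\le P$ for an integer $P\le q^{O(1)}\beta^m\le q^{O(1)}s^{1/D}$. Only leaves own switches, so the switches have total weight at most $2g$.

### 10.6 The collision game

Replace each vertex $v$ of $\Gamma$ by a triangle of agents $(v,1),(v,2),(v,3)$ at the same site. Join $(v,i)$ to $(v',i)$ whenever $v$ and $v'$ are adjacent. This network $G$ has at most $s$ agents, degree at most eight, and density $81D^2$ for finite $D$.

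Let $\mathcal S$ consist of the sets of active vertices of all pairs $(X,Y)$ with $X\cap Y\neq\emptyset$. For such a pair, completeness gives a proper 3-coloring of the active vertices. Shift its colors cyclically by a uniform amount, and let $(v,i)$ transmit when $v$ is active and has color $i$. Every agent of an active triangle then succeeds with probability $\frac13$. This proves part 1.

Conversely, in any turn of any algorithm, give $v$ the color $i$ if $(v,i)$ receives a reward. Each triangle that is not idle gets exactly one color, and adjacent vertices get different colors. Call a node *intact* if none of its active vertices is idle. Read the label of an intact node from these colors, and give every other node a default label.

If all the nodes on the two paths are intact, then all the conditions hold on these paths. Let $x(t)$ be the point in the label of the first root in turn $t$. The paths are chosen independently of the play, so (10) and a union bound give
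$$\mathbb P\big(x(t)\notin X\cap Y\big)\le\frac18+\sum_{v\text{ active}}w_v\,\mathbb P(v\text{ is idle in turn }t). \tag{11}$$

### 10.7 Concluding the proof

We use the set disjointness theorem [23, 24]. There is a constant $c_0\in(0,1]$ with the following property. Suppose that two parties with public randomness hold subsets of a universe of size $n$, and decide whether they intersect with error probability at most $\frac13$ on every input. Then they exchange at least $c_0n$ bits in the worst case.

Set $I=c_0h^m/(28g)$. By (9), $s/\psi(s)\le I\le s$.

Alice holds $X$ and simulates the agents owned by the first tree. Bob holds $Y$ and simulates the others. Public randomness supplies all the random bits of the algorithm. Both can simulate the first $t_0$ turns without communicating, since those demands are fixed. In the next $\tau$ turns, each knows the demands of the agents that he or she simulates. The simulation is well defined even if these demands are infeasible, since an algorithm only maps local histories to actions and messages.

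At most $6g$ edges of $G$ join the two sides, all on the bridge. For each of them, Alice and Bob exchange the actions and messages of its endpoints. This costs at most $12g(B+1)\le24gB$ bits per turn.

They pick a uniform turn $t$ among the $\tau$ turns. Alice sends $x(t)$, which takes at most $g$ bits. With two more bits, they check whether $x(t)\in X\cap Y$, and they declare an intersection exactly in that case. The total is at most $27gB\tau<c_0h^m$ bits.

The protocol therefore errs with probability above $\frac13$ on some pair $(X,Y)$. It never errs on disjoint sets, so this pair intersects, and its active set $A$ belongs to $\mathcal S$. Averaging (11) over the $\tau$ turns gives
$$\frac1\tau\sum_{v\in A}w_v\,\mathbb E\{\text{number of turns in which }v\text{ is idle}\}\ge\frac13-\frac18>\frac15 .$$
This proves part 2. ∎

## 11 Proof of Theorem 2 and Corollary 1

Take the constant in $\psi$ in Theorem 2 large enough that $B\le I$. Apply Lemma 4 with $t_0=0$, $\gamma=\frac13$ and $\tau=\lfloor I/B\rfloor\le T$, and keep the same demands until turn $T$. By (6), some $v\in A$ is idle in at least $\tau/(5P)$ turns in expectation.

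The three agents of $v$ have a total demand of one per turn, and together they receive at most one per turn. Thus their QoS regrets at turn $T$ sum to at least the number of idle turns. One of them satisfies
$$\mathbb E\{R_n(T)\}\ge\frac{\tau}{15P}\ge\frac I{30BP}\ge\frac{s^{1-1/D}}{B\,\psi(s)},$$
which proves Theorem 2.

For the upper bound in Corollary 1 with finite $D$, use $V_n(\rho)\le\min\{N,\kappa(3\rho)^D\}$ to get
$$\Phi_n\le\kappa3^D\max_{\rho\ge1}\frac{\min\{s,\rho^D\}}{B\rho}\underset{(a)}{\le}\kappa3^D\,\frac{s^{1-1/D}}B,$$
where (a) uses $\min\{x,y\}\le x^{1-1/D}y^{1/D}$. For $D=\infty$, we have $\Phi_n\le s/B$ directly.

For the lower bound, first consider one agent with demand $\frac12$ whose rewards are fair coin flips, whatever it plays. Khintchine's inequality gives
$$\mathbb E\{R_n(T)\}\ge\sqrt T/6. \tag{12}$$
The second term in (4) follows from Theorem 2, with any additional actions treated as silence. In the remaining cases, namely $D=1$, bounded $s$, or $B>s/\psi(s)$, that term is $O(1)$ and (12) suffices. ∎

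## 12 Time-Varying Demands

With fixed demands, limited bandwidth only slows the approach to a good schedule. We now show that with changing demands it has a lasting cost. We measure this cost by a queue, so that unused service cannot be saved for later.

**Definition 5.** A demand sequence $\boldsymbol\lambda(1),\boldsymbol\lambda(2),\dots$ of nonnegative vectors has margin $\delta$ if $\boldsymbol\lambda(t)+\delta\boldsymbol1\in C(\mathcal G)$ for all $t$. The sequence is fixed in advance, and agent $n$ learns $\lambda_n(t)$ at the start of turn $t$. Its backlog is given by $Q_n(0)=0$ and
$$Q_n(t)=\big(Q_n(t-1)+\lambda_n(t)-r_n(t)\big)^+.$$

**Theorem 3.** *Fix $K,d,\kappa$ as in Corollary 1 and a finite $D\ge2$. Let $0<\delta\le\frac1{12}$, and suppose that the agents know $\delta,D,\kappa$. Let $\mathcal Q^*$ be the minimax value of $\sup_{t,n}\mathbb E\{Q_n(t)\}$ over local games on such networks with at most $N$ agents and over demand sequences with margin $\delta$. With $s=\min\{N,\delta^{-D}\}$,*
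$$\Omega\left(\frac1\delta+\frac s{B\,\psi(s)}\right)\le\mathcal Q^*\le\mathrm{polylog}\Big(\frac N\delta\Big)\left(\frac1\delta+\frac sB\right). \tag{13}$$
*For $D=\infty$ and $s=N$, the upper bound still holds, and the lower bound holds if $\delta\le1/\psi(N)$.*

The algorithm now uses a single scale, and redraws its clusters often so that no agent stays on a boundary for long.

Let $\bar T=(N/\delta)^{c_1}$. Use $\bar T$ in place of $T$ in the definition of $L$, in all rounding, and in the range of $\xi$. Set
$$\varepsilon=\frac\delta{24},\qquad\rho=\Big\lceil\frac L\varepsilon\Big\rceil,\qquad W=3\rho+4+\Big\lceil\frac VB\Big\rceil,\qquad F=\Big\lceil\frac{c_2L}\delta\Big\rceil,$$
where $V=\min\{N,\kappa(2\rho+1)^D\}$, or $V=N$ if $D=\infty$. A *frame* has $W$ slots. An *epoch* has $F$ frames, that is, $E=\ell WF$ turns. We choose a large constant $c_2\ge24$, and then $c_1\ge3$ large enough that $E\le\bar T$.

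---

**Algorithm 2** QoS Learning with Time-Varying Demands (agent $n$)

The *target* of frame $f$ is $\delta$ plus the agent's average demand in frame $f-2$. For $f\le2$, it is $\delta$.

**In each epoch,** reset the table and the visit counts. Then, in each frame $f$:

1. *Preparation.* Unless $f$ is the last frame of the epoch, build a fresh clustering with parameter $\varepsilon$. Write one report, with the table from the start of frame $f$ and the target of frame $f+1$ as the demand. Collect and distribute the reports as in Algorithm 1.
2. *Action.* In the first frame of the epoch, play $0$. In the other frames, follow the plan prepared in frame $f-1$, or play $0$ if it does not exist. The leader supplies a fresh $\xi$ for each slot, sent $\rho$ slots ahead.
3. *Learning.* Exchange actions and update the table as in Algorithm 1.

---

### 12.1 Proof of Theorem 3

#### 12.1.1 One epoch of Algorithm 2

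A cluster has at most $V$ members. By Lemma 1, it is built in $\rho+2$ slots. By Lemma 2, its log is complete within a further $\rho+2+V/B$ slots. Another $\rho$ slots deliver the log to all members, so the preparation fits in one frame. At most two clusterings are in use at a time, so $\ell=O(\log(N/\delta))$ suffices.

The vector of targets of each frame lies in $C(\mathcal G)$, since this set is convex and closed downward. Thus all plans exist on the clean event of the epoch.

Fix $n$, and let $y_n(t)$ be its target in turn $t$. Call an epoch *successful* if these three events occur:

- The clean event holds. This fails with probability at most $1/\bar T$.
- The set $\mathcal N_n$ is split in at most $6\varepsilon F$ frames. The splits are independent, with probability at most $3\varepsilon$ each. By the Chernoff bound, this fails with probability at most $e^{-\varepsilon F}$.
- Both martingales from (8) stay within $\sqrt{LWF}$ of zero throughout the epoch. By the maximal Azuma–Hoeffding inequality, this fails with probability at most $4e^{-2L}$.

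The total failure probability is at most $6/\bar T\le\delta^2$.

Apply (8), with the targets in place of $\lambda_n$, and (5) with $\Lambda=2W$. For every interval $\mathcal I$ of turns inside a successful epoch,
$$\sum_{t\in\mathcal I}\big(y_n(t)-r_n(t)\big)\le\ell\Big(6\varepsilon FW+O\big(W+\sqrt{LWF}\big)\Big)\underset{(a)}{\le}\frac{\delta E}2, \tag{14}$$
where (a) uses $6\varepsilon=\delta/4$, $W\ge L/\delta$ and $F\ge c_2L/\delta$, with $c_2$ large enough.

#### 12.1.2 Bounding the backlog

Let $\chi_e$ be the indicator that epoch $e$ is not successful. Each epoch starts afresh with deterministic targets, so these indicators are independent.

The backlog $Q_n(t)$ is the largest sum of $\lambda_n-r_n$ over an interval, possibly empty, that ends at $t$. The cumulative sum of $y_n-\delta$ trails that of $\lambda_n$ by an amount in $[0,3\ell W]$. An interval that meets epochs $e_1,\dots,e_2$ has at least $(e_2-e_1-1)E$ turns. Hence, if $t$ lies in epoch $e_2$, then (14) gives
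$$Q_n(t)\le3\ell W+2\delta E+E\,\Big(\max_{e_1\le e_2}\sum_{e=e_1}^{e_2}\big(\chi_e-\tfrac\delta2\big)\Big)^+ .$$

Kingman's bound [25] states that a random walk with i.i.d. increments of mean $-\eta<0$ and variance $\sigma^2$ has expected supremum at most $\sigma^2/(2\eta)$. Dominate the $\chi_e$ by i.i.d. Bernoulli variables with mean $\delta^2$. Then $\sigma^2\le\delta^2$ and $\eta\ge\delta/4$, so
$$\mathbb E\{Q_n(t)\}\le3\ell W+4\delta E=O(\ell LW).$$
This is the upper bound in (13).

#### 12.1.3 The lower bound

Give the agent in (12) the demand $\frac12-\delta$. Then $\mathbb E\{Q_n(t)\}\ge\sqrt t/6-\delta t$, which is $\Omega(1/\delta)$ at $t=\lfloor(12\delta)^{-2}\rfloor$. This also covers the second term in (13) whenever that term is bounded. We may therefore assume that $s$ is large and $B\le s/\psi(s)$.

Let $\psi_0$ be the function in Lemma 4. For finite $D$, apply that lemma with size $\lfloor s/(90\psi_0(s))^D\rfloor$. For $D=\infty$, apply it with size $N$. With a large enough constant in $\psi$, we have in both cases
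$$\delta\le\frac1{90P}\qquad\text{and}\qquad B\le I.$$

Let $\gamma=(1-9\delta)/3$. The network has degree at most eight, so it is 9-colorable and $\frac19\boldsymbol1\in C(\mathcal G)$. By convexity and part 1 of Lemma 4, the demands that equal $\gamma$ on a set $A\in\mathcal S$ and zero elsewhere have margin $\delta$.

Suppose that an algorithm keeps $\mathbb E\{Q_n(t)\}\le\bar Q$ for all $n$, all $t$ and all demand sequences with margin $\delta$. Build a sequence of $P$ periods, each of $\tau=\lfloor I/B\rfloor$ turns. Choose the set $A$ of each period by part 2 of Lemma 4, given the demands of the earlier periods.

If a triangle is active throughout an interval of $t$ turns, its total demand there is $(1-9\delta)t$. Its three backlogs at the end of the interval are at least this demand minus its rewards in the interval. So it is idle in at most $9\delta t+3\bar Q$ of these turns in expectation.

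Apply this bound once to each non-switch, over all $P\tau$ turns. Apply it to each switch separately in each period in which it is active. Summing (6) over the periods gives
$$\frac{P\tau}5\le P\cdot9\delta P\tau+P\cdot3\bar Q+2g\cdot3\bar QP\underset{(a)}{\le}\frac{P\tau}{10}+9gP\bar Q,$$
where (a) uses $\delta\le1/(90P)$. We conclude that
$$\bar Q\ge\frac\tau{90g}\ge\frac I{180gB}\ge\frac s{B\,\psi(s)}.\qquad∎$$
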